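\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}

\title{Finite Witnesses for Stable Language Generation\\from a Single Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator is stable if, on every enumeration of a target language, it settles on one infinite subset of that language. Mansouri, Pour, Velegkas, and Zilles characterized the collections that admit such a generator in terms of finite witnesses with a weak non-clashing property. We give a simpler, self-contained proof of their theorem for arbitrary collections. The witnesses are obtained by scanning one list of finite sequences, the same for all languages, under a local acceptance rule. The non-clashing property is then immediate. The proof also shows that the witness of each language can be taken to consist of its first few elements, in any prescribed enumeration of the domain.
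\end{abstract}

\section{Introduction}

In \emph{language generation in the limit}, proposed by Kleinberg and Mullainathan \cite{KM24}, a learner reads an enumeration of an unknown language $K$ from a known collection $\cL$ and must eventually produce only elements of $K$. This asks less than the identification of $K$ studied by Gold \cite{Gol67} and Angluin \cite{Ang80}, and it can be achieved whenever $\cL$ is countable. A successful generator may, however, revise its output forever. Kalavasis, Mehrotra, and Velegkas \cite{KMV25} therefore introduced \emph{stability}, under which the set being generated must converge.

Mansouri, Pour, Velegkas, and Zilles \cite[Section~3.1]{MPVZ26} determined exactly when stable generation is possible. Each language must receive a finite subset as its \emph{witness}, in such a way that the languages sharing a witness have infinite intersection, and two languages that contain each other's witnesses have the same witness. Their proof is the only earlier one that we know of.

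The work lies in extracting witnesses from a generator. The proof in \cite{MPVZ26} builds, for each language $L$, a \emph{locking sequence}, that is, an input after which no further data from $L$ changes the output. It proceeds in phases. Each phase finds the least unused element of $L$, tests whether any continuation within $L$ changes the output, and, if so, finds the shortlex-least such continuation. All three operations search through $L$. To compare two languages, one must show for each operation that it has the same outcome for both, and this takes a minimality argument followed by a case analysis.

\paragraph{Main Contributions.}
We remove the phases, both minimizations, and the stopping test. All languages are offered the same blocks of data in the same order. A language accepts any block of its own unused elements, \emph{unless the block raises the largest element seen without changing the output}. The language thus enters the construction only through the question of whether it contains the current block. Two languages that contain each other's accepted blocks therefore make the same decisions, and no case analysis is needed. The rule also leaves no gaps below the largest accepted element. This gives a slightly stronger theorem, in which the witnesses are initial segments. Witnesses of this form were used in \cite{MPVZ26} for the special case of erasing pattern languages.

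From \cite{MPVZ26} we keep the easy ``if'' direction and the plan of showing that mutually consistent witnesses come from the same locking sequence. Locking sequences, and the diagonal argument for their existence, are due to Blum and Blum \cite{BB75}. Canonical choices of them underlie normal forms for identification \cite{Ful90}, and Li, Han, Jiang, and Gao \cite{LHJG26} use a related chain of least extensions to characterize generation without stability. Our scan is modeled on a device from sample compression: one cycles a conservative learner through a sample and keeps the examples that cause an update, so that the other examples have no influence on the run \cite{FW95,BHMZ20}. The link between this property and non-clashing teaching was observed in \cite[Section~5]{MZ22}. Our proof does not invoke any of these results.

\section{Preliminaries}

The domain is a countably infinite set. We fix an arbitrary listing of its elements and thereby identify it with $\Nat=\{1,2,\ldots\}$. Throughout, $\cL$ is a collection of infinite subsets of $\Nat$, called \emph{languages}. The collection may be uncountable, and nothing is required to be computable.

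We write $\supp(\sigma)$ for the set of entries of a sequence $\sigma$, and $\sigma\cdot\rho$ for concatenation. If $\sigma$ is finite, $\max\sigma$ is its largest entry, or $0$ if it is empty. A \emph{block} is a nonempty finite sequence of distinct natural numbers. An \emph{enumeration} of $L$ lists every element of $L$ exactly once, and nothing else. A set $T\subseteq L$ is an \emph{initial segment} of $L$ if $x\in L$, $y\in T$, and $x<y$ imply $x\in T$. The only infinite initial segment of $L$ is $L$ itself.

\begin{definition}[\cite{KMV25,MPVZ26}]
A \emph{generator} $\cG$ maps finite sequences over $\Nat$ to infinite subsets of $\Nat$. It \emph{stably generates} $\cL$ if, for each $K\in\cL$ and each enumeration $x_1,x_2,\ldots$ of $K$, the outputs $\cG(x_1,\ldots,x_n)$ equal one fixed subset of $K$ for all large $n$. If such a generator exists, $\cL$ is \emph{stably generatable}.
\end{definition}

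\section{Stable Language Generation}

\subsection{The Finite-Witness Characterization}

The equivalence below is the theorem of \cite{MPVZ26}. The last sentence is the addition that our proof provides.

\begin{theorem}\label{thm:main}
A collection $\cL$ is stably generatable exactly when one can choose finite sets $T_L\subseteq L$, for $L\in\cL$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For each $L\in\cL$, the set $C_L:=\bigcap\{L'\in\cL: T_{L'}=T_L\}$ is infinite.
\item If $L,L'\in\cL$ satisfy $T_L\subseteq L'$ and $T_{L'}\subseteq L$, then $T_L=T_{L'}$.
\end{enumerate}
Moreover, the sets can then be chosen so that each $T_L$ is an initial segment of $L$.
\end{theorem}

\begin{proof}
\emph{If direction.}
On input $\sigma$, output $C_L$ for some $L\in\cL$ with $T_L\subseteq\supp(\sigma)\subseteq L$, and output $\Nat$ if no language qualifies. By (i), all outputs are infinite. Once an enumeration of $K\in\cL$ has shown all of $T_K$, the language $K$ qualifies, and every qualifying $L$ has $T_L=T_K$ by (ii). From then on, the output is $C_K\subseteq K$.

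\medskip
\emph{Only-if direction.}
Let $\cG$ stably generate $\cL$. There are countably many blocks, so we can fix a list $\rho_1,\rho_2,\ldots$ in which each block occurs infinitely often. The \emph{scan} for $L\in\cL$ starts with the empty sequence $\sigma$. At step $n=1,2,\ldots$, it \emph{accepts} $\rho_n$, replacing $\sigma$ by $\sigma\cdot\rho_n$, if and only if both of the following hold:
\begin{enumerate}[label=(\alph*)]
\item $\supp(\rho_n)\subseteq L\setminus\supp(\sigma)$;
\item $\max\rho_n<\max\sigma$ \quad or \quad $\cG(\sigma\cdot\rho_n)\neq\cG(\sigma)$.
\end{enumerate}
Let $\sigma_L$ be the concatenation of all accepted blocks, and let $T_L:=\supp(\sigma_L)$. By (a), $\sigma_L$ has no repetitions and $T_L\subseteq L$.

\smallskip
\textbf{1. $T_L$ is a finite initial segment of $L$.}
Let $x\in L$ and $x<y\in T_L$. The block $(x)$ is offered after $y$ has entered $\sigma$, and is then accepted unless $x$ is already present. So $T_L$ is an initial segment. If it were infinite, $\sigma_L$ would be an enumeration of $L$, and infinitely many accepted blocks would raise $\max\sigma$. By (b), each of them changes the output, contradicting stability.

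\smallskip
\textbf{2. $\cG(\sigma_L)\subseteq L$.}
Every block $\rho$ over $L\setminus T_L$ is offered, and rejected, after $\sigma$ has reached its final value $\sigma_L$. It satisfies (a), so it violates (b), and $\cG(\sigma_L\cdot\rho)=\cG(\sigma_L)$. On an enumeration of $L$ that begins with $\sigma_L$, the generator therefore settles on $\cG(\sigma_L)$, which must be a subset of $L$.

\smallskip
\textbf{3. If $T_L\subseteq L'$ and $T_{L'}\subseteq L$, then $\sigma_L=\sigma_{L'}$.}
Suppose that the two scans hold the same $\sigma$ before step $n$, as they do for $n=1$. If either accepts $\rho_n$, then $\supp(\rho_n)\subseteq T_L\cup T_{L'}\subseteq L\cap L'$, so the other accepts it too. By induction, the scans never differ.

\smallskip
Claim 3 gives (ii). If $T_{L'}=T_L$, then Claims 3 and 2 give $\cG(\sigma_L)=\cG(\sigma_{L'})\subseteq L'$. Hence $C_L$ contains the infinite set $\cG(\sigma_L)$, which is (i).
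\end{proof}

\subsection{Relationships with Teaching and Identification}

We close with two observations about the witnesses just constructed.

\begin{remark}\label{rem:size}
The generator in the ``if'' direction is stable and correct as soon as $T_K$ has appeared. Thus, in every stably generatable collection, a teacher only needs to supply the first few elements of the target. Such witnesses can be much larger than the smallest ones. For $m\geq1$, consider the two languages
\[
L=\{1,\ldots,m\}\cup\{2,4,6,\ldots\}
\qquad\text{and}\qquad
L'=\{1,\ldots,m\}\cup\{1,3,5,\ldots\}.
\]
The singletons $T_L=\{2m+2\}$ and $T_{L'}=\{2m+1\}$ satisfy (i) and (ii). Two initial segments of size at most $m$ would both lie in the finite set $L\cap L'$, so (ii) would make them equal and (i) would fail.
\end{remark}

\begin{remark}
If $\cG$ identifies $\cL$ in the limit, meaning that it always settles on the target itself, then the proof of Claim 2 gives $\cG(\sigma_L)=L$. By Claim 3, $T_L\subseteq L'$ and $T_{L'}\subseteq L$ then force $L=L'$. In particular, no $L'\in\cL$ satisfies $T_L\subseteq L'\subsetneq L$. The same scan thus recovers, without computability requirements, the necessity of Angluin's tell-tales \cite{Ang80} and of the positive characteristic sets of Mousawi and Zilles \cite{MZ25}.
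\end{remark}

\section{Conclusion}

We reproved the characterization of stable generation in \cite{MPVZ26} with a single acceptance rule. Filling gaps turns an infinite run into an enumeration of the target, and requiring a change of output for each new maximum rules such a run out. Offering the same blocks to all languages makes the witnesses compatible. The resulting witnesses are initial segments, although, by Remark~\ref{rem:size}, they need not have minimum size.

\paragraph{AI Disclosure.} This note, including its proofs, was written by an AI system.

\end{document}
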